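# Generic stabilization of atomless Bloch ensembles of dimension less than one by radiation damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ensemble of half-spins whose Larmor frequencies are distributed according to a finite measure $\mu$ on $\mathbb R$, controlled by its own bulk transverse magnetization. This is the radiation damping feedback, which Chittaro and Gauthier analyzed for finite and countable ensembles. We treat uncountable ensembles, whose trajectories need not be precompact.

If $\mu$ is carried by countably many sets of Hausdorff dimension less than one, every trajectory converges in $L^2(\mu)$ to an equilibrium. If in addition $\mu$ has no atoms, or the masses of its atoms decay faster than every power, a dense $G_\delta$ set of initial states is driven to the uniform "down" state. If $\mu$ has a nonzero absolutely continuous part, the basin of this state is nowhere dense.

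Singularity cannot replace the dimension hypothesis in the first result. We construct a singular measure, not required to have compact support, and a trajectory with no limit point in norm.

## 1. Introduction

Ensemble control asks for one input that steers a whole family of systems. The standard example is the Bloch equation with dispersion in the Larmor frequency. Its open-loop controllability was studied by Li and Khaneja [13] and by Beauchard, Coron and Rouchon [1].

Less is known about feedback. For an interval of frequencies, Beauchard, Pereira da Silva and Rouchon [2] obtained local stabilization in the weak $H^1$ topology, using the full state and a train of impulses. Bounded controls replace the impulses in the approximate steering result [14]. For countable linear ensembles see [4]. For continuous linear families, a feedback of finite rank cannot create exponential stability [17].

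Chittaro and Gauthier [5] proposed to feed back the total transverse magnetization. This law is bounded and static, and it uses one measurable quantity. It also models the radiation damping produced by an NMR coil [3]. They proved generic stabilization for finite ensembles. For countable ensembles they proved convergence to equilibria, and approximate stabilization by truncated feedbacks. Their arguments rest on LaSalle's principle in a compact state space, which is not available for a continuum of frequencies.

We study the same law for a general frequency distribution $\mu$. We call $\mu$ *thin* if it is carried by countably many Borel sets of Hausdorff dimension less than one. A thin measure may be atomless and have a whole interval as its support. We prove four results.

- If $\mu$ is thin, every trajectory converges in $L^2(\mu)$ to an equilibrium (Theorem 1).
- If $\mu$ is thin and atomless, generic initial states converge to the "down" state. Atoms are allowed if their masses decay faster than every power (Theorem 2).
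- If $\mu$ has a nonzero absolutely continuous part, the basin of the "down" state is nowhere dense (Theorem 3).
- For some atomless singular measure on $\mathbb R$, there is a trajectory with no limit point in norm (Theorem 4).

For example, let the binary digits of the frequency be independent tosses of a coin. Then the feedback stabilizes generic states exactly when the coin is biased.

The last result is a nonlinear effect. For every singular $\mu$, the linearization at the "down" state is strongly stable, because its characteristic function is inner [18].

We replace compactness by an almost conserved quantity. It is modelled on the squared Lax vector, which is exactly conserved in the integrable BCS dynamics and is used there to relate initial and final states [20]. Here it is not conserved, but we show that its total change is negligible at suitable scales near typical points of a thin measure. Theorem 3 follows from the classical nonlinear Plancherel inequality, known in pulse design from [8]. Theorem 4 uses a logarithmic divergence in the nonlinear Fourier transform found by Muscalu, Tao and Thiele [16]. The pulse trains we use to produce it are close to those of Denisov [6].

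Section 2 states the problem. Section 3 treats thin measures, Section 4 treats measures with an absolutely continuous part, and Section 5 contains the singular example.

## 2. Statement of the problem

Let $\mu$ be a finite positive Borel measure on $\mathbb R$, of mass $M>0$. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $f=(f^+,f^z)$ and $f^-=\overline{f^+}$. The state is $X=(\xi,z)$ in the complete separable metric space $\boldsymbol S=L^2(\mu;S^2)$. The spin of frequency $\omega$ obeys

$$\dot\xi=i\omega\xi+uz,\qquad \dot z=-\operatorname{Re}(\bar u\xi),\tag{1}$$

and the feedback is

$$u=\int\xi\,d\mu .\tag{2}$$

For atomic $\mu$ this is the system of [5], with $u=u_2+iu_1$. A positive gain can be absorbed into $\mu$.

Let $R_u(t,\omega)\in SO(3)$ be the propagator of (1). It satisfies $|R_u(t,\omega)-R_v(t,\omega)|\le\int_0^t|u-v|$. In terms of the vector measure $\mathbf m=X(0)\mu$, the closed loop is the equation

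$$u(t)=\Big(\int R_u(t,\omega)\,d\mathbf m(\omega)\Big)^+ .$$

Picard iteration gives a unique global continuous solution, with $|u|\le M$. We obtain a flow $\phi^t$ of homeomorphisms of $\boldsymbol S$. It has the following weak continuity property.

**(W)** Suppose that $\mathbf m_k$ have bounded total variations and converge to $\mathbf m$ narrowly, that is, against bounded continuous functions. Then $u_k\to u$ pointwise, and $R_{u_k}(t)\mathbf m_k\to R_u(t)\mathbf m$ narrowly for each $t\geq 0$.

To see this, apply Gronwall's lemma to
$$|u_k(t)-u(t)|\le\Big|\int R_u(t)\,d(\mathbf m_k-\mathbf m)\Big|+C\int_0^t|u_k-u|.$$

Let $X^-\equiv(0,-1)$ and $V(X)=\int z\,d\mu$. Then

$$\dot V=-|u|^2,\qquad \|X-X^-\|^2=2(V+M).\tag{3}$$

Thus $\|u\|_{L^2(0,\infty)}^2\le2M$, and $X^-$ is Lyapunov stable. The equilibria are the states with $\xi=0$ and $z=\pm1$ almost everywhere. We consider the following problem.

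**(P)** *For which $\mu$ do all trajectories of (1)–(2) converge in $\boldsymbol S$, and for which $\mu$ does a generic trajectory converge to $X^-$?*

We write $\hat u(\omega)=\int_0^\infty e^{-i\omega t}u(t)\,dt$ and $I(x,r)=[x-r,x+r]$. We use two standard facts about Radon measures on $\mathbb R$ [15, Chapters 2 and 6].

**(D1)** If $A$ is Borel and $\dim_HA<\beta$, then $\limsup_{r\to0}r^{-\beta}\nu(I(x,r))=\infty$ for $\nu$-a.e. $x\in A$.

**(D2)** If $\nu(A)=0$, then $\nu(I(x,r))/\mu(I(x,r))\to0$ as $r\to 0$ for $\mu$-a.e. $x\in A$. Also, $\mu$-a.e. point is a Lebesgue point of a given function in $L^1(\mu)$.

## 3. Thin case

### 3.1. Convergence to an equilibrium

For $\lambda=x-i\eta$ with $\eta>0$, define

$$(L^+,L^-,L^z)(t,\lambda)=\int\frac{(\xi,\bar\xi,z)(t,\omega)}{\omega-\lambda}\,d\mu(\omega).$$

For an arbitrary control $u$, with output $y=\int\xi\,d\mu$, equation (1) gives

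$$\begin{aligned}
\dot L^+&=i\lambda L^++uL^z+iy,\\
\dot L^-&=-i\lambda L^-+\bar uL^z-i\bar y,\\
\dot L^z&=-\tfrac12(\bar uL^++uL^-).
\end{aligned}\tag{4}$$

In this section the loop is closed, so $y=u$.

**Lemma 1.** *For every $\mu$ and every initial state, $X(t)$ converges weakly in $L^2(\mu)$ to a limit $(0,z_\infty)$. Moreover,*
$$|L^z(\infty,\lambda)-L^z(t,\lambda)|\le C\|u\|_{L^2(t,\infty)},\tag{5}$$
*where $C$ depends only on $\lambda$ and on an upper bound for $M$.*

**Proof.** The components of $L$ are bounded by $M/\eta$. Hence
$$L^+(t)=-\int_t^\infty e^{i\lambda(t-s)}u(L^z+i)\,ds,\qquad 
L^-(t)=e^{-i\lambda t}L^-(0)+\int_0^te^{-i\lambda(t-s)}\bar u(L^z-i)\,ds .$$
The kernels decay exponentially and $u\in L^2$. So $L^\pm$ belong to $L^2(0,\infty)$ and tend to zero. The last equation in (4) then gives the convergence of $L^z$, together with (5). Finally, the functions $(\omega-\lambda)^{-1}$ and their conjugates span a dense subspace of $C_0(\mathbb R)$, hence of $L^2(\mu)$. $\square$

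The convergence is strong exactly when $|z_\infty|=1$ almost everywhere. To detect the length of the spins we use

$$D=L^+L^-+(L^z+i)^2,\qquad\text{which satisfies}\qquad \dot D=-2i\,\bar uL^+\tag{6}$$

by (4). The next lemma bounds the change of $D$ by the energy emitted near the frequency $x$. It requires no smallness assumption.

**Lemma 2.** *Let $0<\alpha<1$, $\lambda=x-i\eta$, and $B=1+\int|\omega-\lambda|^{-1}d\mu$. Then*
$$|D(\infty,\lambda)-D(0,\lambda)|\le C_\alpha\,\frac B\eta\int_{\mathbb R}\frac{|\hat u(\omega)|^2\,d\omega}{(1+|\omega-x|/\eta)^{\alpha}} .$$

**Proof.** Replace $u(t)$, $L^\pm(t)$, $L^z(t)$ by
$$\eta^{-1}e^{-ixt/\eta}u(t/\eta),\qquad e^{\mp ixt/\eta}L^\pm(t/\eta),\qquad L^z(t/\eta).$$
This preserves $\int\bar uL^+dt$ and replaces $\hat u(\omega)$ by $\hat u(x+\eta\omega)$. The new functions solve (4) with $\lambda=-i$ and $y=u$, and $|L^\pm|,|L^z\pm i|\le B$. We must prove that
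$$\Big|\int_0^\infty\bar uL^+dt\Big|\le CB\,\mathcal E,\qquad \mathcal E=\int|\hat u|^2(1+|\omega|)^{-\alpha}d\omega .$$

Put $p=2/(2-\alpha)\in(1,2)$. For an interval $J$, let
$$[f]_J=\sup\Big(\sum_j|f(t_{j+1})-f(t_j)|^p\Big)^{1/p},$$
where the supremum is over partitions of $J$. Set $U(t)=\int_0^tu$, $J_n=[n,n+1]$ and $\kappa_n=[U]_{J_n}$. We first show that

$$\sum_n\kappa_n^2\le C\mathcal E.\tag{7}$$

Extend $u$ by zero to negative times and write $u=\dot W+W$, with $\|W\|^2_{H^{1/p}(\mathbb R)}\le C\mathcal E$. Morrey's inequality gives
$$|W(b)-W(a)|^p\le C(b-a)^{1-p/2}\Big(\iint_{[a,b]^2}\frac{|W(t)-W(s)|^2}{|t-s|^{1+2/p}}\,dt\,ds\Big)^{p/2}.$$
Summing over a partition and using Hölder's inequality, we get $[W]_{J_n}\le C\|W\|_{H^{1/p}(J_n)}$, as in [9]. Since $\kappa_n\le[W]_{J_n}+\|W\|_{L^1(J_n)}$, this proves (7).

Because $p<2$, Young's inequality [19] applies:

$$\Big[\int^{\,\cdot}f\,dU\Big]_J\le C\big(\sup_J|f|+[f]_J\big)[U]_J .\tag{8}$$

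For $J\subset J_n$, (4) and (8) give $[L]_J\le CB+C(B+[L]_J)[U]_J$. So there is $\delta=\delta(p)>0$ such that

$$[U]_J\le\delta\quad\Longrightarrow\quad[L]_J\le CB.\tag{9}$$

We claim that, for every $n$,

$$|L^+(n)|\le e^{-1}|L^+(n+1)|+CB\kappa_n,\qquad
\Big|\int_{J_n}\bar uL^+dt\Big|\le C\kappa_n\big(|L^+(n+1)|+B\kappa_n\big).\tag{10}$$

Suppose first that $\kappa_n\le\delta$. On $J_n$ we have
$$L^+(t)=e^{t-n-1}L^+(n+1)-e^t\int_t^{n+1}e^{-s}(L^z+i)\,dU(s).$$
By (8) and (9), this gives the first inequality of (10). It also gives
$$\sup_{J_n}|L^+|+[L^+]_{J_n}\le C(|L^+(n+1)|+B\kappa_n).$$
The second inequality now follows from (8).

If $\kappa_n>\delta$, the first inequality follows from $|L^+|\le B$. The quantity $[U]_J^p$ is continuous and superadditive in $J$. So $J_n$ splits into at most $1+(\kappa_n/\delta)^p\le C\kappa_n^2$ intervals on which $[U]_J\le\delta$. Each contributes at most $CB$ to the integral, by (8) and (9). This proves (10).

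Since $L^+$ is bounded, iteration gives $|L^+(n)|\le CB\sum_{j\ge0}e^{-j}\kappa_{n+j}$. Hence $\sum|L^+(n)|^2\le CB^2\sum\kappa_n^2$. It remains to sum the second inequality of (10) and use (7). $\square$

**Theorem 1.** *For every $\mu$, every trajectory, and every Borel set $A$ with $\dim_HA<1$, one has $|z_\infty|=1$ $\mu$-a.e. on $A$. In particular, if $\mu$ is thin, every trajectory converges in $\boldsymbol S$ to an equilibrium.*

**Proof.** Fix $\dim_HA<\beta<\alpha<1$. The set $A$ is Lebesgue null. By (D1) and (D2), $\mu$-a.e. $x\in A$ has the following two properties. First, $\Phi(r)=r^{-\beta}\mu(I(x,r))$ is unbounded as $r\to0$. Second, for each of the three measures
$$\nu=|\hat u|^2d\omega,\qquad \nu=|X(0,\cdot)-X(0,x)|\,\mu,\qquad\nu=|z_\infty-z_\infty(x)|\,\mu,$$
the ratio $d_\nu(r)=\nu(I(x,r))/\mu(I(x,r))$ is bounded on $(0,\infty)$ and tends to zero with $r$.

The function $\Phi$ is bounded on every half-line $[\epsilon,\infty)$. So we can choose $\eta_k\to0$ with $\Phi(\eta_k)\to\infty$ and $\Phi(r)\le2\Phi(\eta_k)$ for all $r\ge\eta_k$. Put
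$$\lambda_k=x-i\eta_k,\qquad\rho_k=\mu(I(x,\eta_k))/\eta_k\to\infty .$$
A dyadic decomposition gives

$$\frac1{\eta_k}\int\frac{d\nu(\omega)}{(1+|\omega-x|/\eta_k)^\alpha}\le C\rho_k\sum_{j\ge0}2^{(\beta-\alpha)j}d_\nu(2^j\eta_k).\tag{11}$$

The right side is $o(\rho_k)$ for the three measures above, and $O(\rho_k)$ for $\nu=\mu$. The left side dominates a constant multiple of $\int|\omega-\lambda_k|^{-1}d\nu$.

Let $c_k=\int(\omega-\lambda_k)^{-1}d\mu$. Then $\rho_k/2\le|\operatorname{Im}c_k|\le|c_k|\le C\rho_k$. Since $|X(0,x)|=1$, (11) yields
$$D(0,\lambda_k)=c_k^2+o(\rho_k^2),\qquad D(\infty,\lambda_k)=z_\infty(x)^2c_k^2+o(\rho_k^2).$$
By Lemma 2 and (11), the difference of these two numbers is $o(\rho_k^2)$. Therefore $z_\infty(x)^2=1$.

If $\mu$ is thin, the weak limit thus has the same norm as $X(t)$, and the convergence is strong. $\square$

### 3.2. Linearized system

At an equilibrium $Q=(0,z_Q)$, the linearization on $H=L^2(\mu;\mathbb C)\times L^2(\mu;\mathbb R)$ is
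$$\mathcal A(\xi,\zeta)=\Big(i\omega\xi+z_Q\int\xi\,d\mu,\ 0\Big).$$
Set
$$G_Q(\lambda)=1-i\int\frac{z_Q\,d\mu}{\omega-\lambda}.$$
We call $Q$ *spectrally unstable* if $G_Q(\lambda)=0$ for some $\lambda=x-i\eta$ with $\eta>0$. In that case $Y=(iz_Q/(\omega-\lambda),0)$ is a bounded eigenfunction. Its eigenvalue $i\lambda$ has real part $\eta$.

**Lemma 3.** *The initial states whose trajectories converge in $\boldsymbol S$ to a spectrally unstable equilibrium form a meager set.*

**Proof.** Fix such an equilibrium $Q$. The operator $e^{\mathcal A}$ is a compact perturbation of a unitary operator, so its spectrum outside the closed unit disc is discrete. Choose $\varrho\in(1,e^\eta)$ such that the circle of radius $\varrho$ misses the spectrum. We get an invariant splitting $H=H_u\oplus H_c$ with $Y\in H_u$. In an equivalent norm, $e^{\mathcal A}$ expands $H_u$ by a factor greater than $\varrho$, and has norm less than $\varrho$ on $H_c$.

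The nonlinear part of the equation for $X-Q$ is a bounded quadratic map. For $X,X'$ within distance $\delta$ of $Q$, Duhamel's formula therefore gives
$$\|\phi^1X'-\phi^1X-e^{\mathcal A}(X'-X)\|\le C\delta\|X'-X\|.$$
Suppose that $\delta$ is small and $X'-X$ lies in the cone $\mathcal C=\{v:\|v_c\|\le\|v_u\|\}$. Then $\phi^1X'-\phi^1X\in\mathcal C$, and its $H_u$ component is at least $\varrho$ times as large. Hence the closed set
$$F_Q=\{X:\|\phi^nX-Q\|\le\delta\text{ for all }n\in\mathbb N\cup\{0\}\}$$
contains no two distinct points whose difference is in $\mathcal C$.

Let $X\in F_Q$ and $\Omega=Q\times Y$, so that $\Omega\times Q=Y$. Rotate each spin $X(\omega)$ by the rotation vector $\epsilon\Omega(\omega)$, obtaining $X_\epsilon\in\boldsymbol S$. Then $(X_\epsilon-X)/\epsilon\to\Omega\times X$, which is within $C\delta$ of $Y$. For small $\delta=\delta_Q$, this limit is interior to $\mathcal C$. So $X_\epsilon\notin F_Q$ for small $\epsilon>0$, and $F_Q$ is nowhere dense.

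By separability, countably many open balls with centers $Q_j$ and radii $\delta_{Q_j}$ cover the spectrally unstable equilibria. The set in the statement is contained in $\bigcup_{j,n}\phi^{-n}F_{Q_j}$. $\square$

We next give a condition under which all equilibria other than $X^-$ are spectrally unstable. Call a compact set $K\subset\mathbb R$ *sparse* if $\dim_HK<1$ and, for each $\delta>0$, every sufficiently short interval $J$ contains a subinterval of length $|J|^{1+\delta}$ that misses $K$. We also use the following hypothesis.

**(A)** The atoms $\omega_j$ of $\mu$, if any, can be listed so that $\sum_{j>n}\mu(\{\omega_j\})=O(n^{-k})$ for every $k$.

**Lemma 4.** *Suppose that $\mu$ satisfies (A) and that its atomless part is carried by a sparse set $K$. Then every equilibrium $Q\ne X^-$ is spectrally unstable.*

**Proof.** Suppose that $G=G_Q$ has no zero in the lower half-plane. Writing $P$ for the Poisson integral, we have
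$$\operatorname{Re}G=1-\pi P[z_Q\mu].$$
As $\mu$ is singular, the boundary values satisfy $\operatorname{Re}G^*=1$ almost everywhere.

The function $G$ is a difference of functions with nonnegative real part. Transplanted to the disc, it therefore belongs to $H^{1/2}$. The canonical factorization [7] gives

$$\log|G|=P[\log|G^*|]-P[\sigma],\tag{12}$$

with a singular measure $\sigma\ge0$. There is no mass at infinity, since $G(-i\eta)\to1$ as $\eta\to\infty$. By Jensen's inequality, the first term in (12) is $O(\log(1/\eta))$ at $x-i\eta$ as $\eta\to0$, locally uniformly in $x$.

It suffices to prove that $\sigma=0$. Indeed, $1/G$ is then bounded, with boundary values on the circle $|w-\frac12|=\frac12$. Hence $\operatorname{Re}G\ge1$, so $z_Q\mu\le0$ and $Q=X^-$.

We first show that $\sigma$ is carried by a set of dimension less than one. For $\sigma$-a.e. $x$, the measure $\log|G^*|\,d\omega-\sigma$ has symmetric derivative $-\infty$. At such a point $G(x-i\eta)\to0$, so $\pi P[\mu](x-i\eta)\ge1/2$ for all small $\eta$.

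Suppose that such a point $x$ is not in $K$. Fix $\delta>0$ and take $\eta=n^{-3/\delta}$. The contributions to $P[\mu](x-i\eta)$ of the atomless part, of the atoms with $j>n$, and of the atoms at distance at least $\eta^{1/3}$ all tend to zero. Thus
$$\operatorname{dist}(x,\{\omega_j:j\le n\})\le n^{-1/\delta}\quad\text{for all large }n.$$
These points form a set of dimension at most $\delta$. So $\sigma$ is carried by a set of dimension less than some $\alpha<1$.

If $\sigma\ne0$, (D1) gives a point $x$ and arbitrarily small $\eta$ with $\sigma(I(x,\eta))\ge\eta^\alpha$. Fix $0<\delta<(1-\alpha)/3$, and put $n=\lfloor\eta^{-\delta}\rfloor$ and $g=\eta^{1+3\delta}$. Since $K$ is sparse, $I(x,\eta)$ contains an interval $I(x_0,2g)$ that misses $K$ and the first $n$ atoms.

Let $G_1$ be obtained from $G$ by deleting the atoms with $j>n$. It is holomorphic near the disc $|\lambda-x_0|\le g$ and bounded there by $C/g$. Also $\operatorname{Re}G_1(x_0)=1$. On the third of the circle $|\lambda-x_0|=g$ where $\operatorname{Im}\lambda\le-g/2$, we have
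$$P[\sigma]\ge cg\eta^{\alpha-2}=c\,\eta^{-(1-\alpha-3\delta)}.$$
By (12), $G=O(\eta^k)$ on this arc for every $k$. By (A), the same holds for $G-G_1$. Subharmonicity gives
$$0\le\log|G_1(x_0)|\le\tfrac13\log(C_k\eta^k)+\tfrac23\log(C/g).$$
This is false for $k=5$ and small $\eta$. Hence $\sigma=0$. $\square$

### 3.3. Generic convergence to $X^-$

A thin measure need not be carried by a sparse set. We create the missing gaps by changing the initial state so that a small fraction of the spins cancel each other.

**Theorem 2.** *Let $\mu$ be thin and atomless or, more generally, thin and satisfying (A). Then $X^-$ is Lyapunov stable, and its basin of attraction is a dense $G_\delta$ subset of $\boldsymbol S$.*

**Proof.** By (3), the basin is the intersection of the open sets
$$\mathcal O_n=\{X:V(\phi^TX)<-M+1/n\text{ for some }T\ge0\}.$$
By Baire's theorem, it suffices to show that each $\mathcal O_n$ is dense. Fix $X\in\boldsymbol S$ and $0<\epsilon<\min(M,1/(2n))$.

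Let $\mu_c$ be the atomless part of $\mu$. There is a compact set of dimension less than one whose complement has $\mu_c$-measure less than $\epsilon/2$. For each $l\ge l_0$, divide every dyadic interval of length $2^{-l}$ into $l^2$ equal parts. Remove from the compact set the interior of a part of least $\mu_c$-mass. The total mass removed is at most $M\sum_{l\ge l_0}l^{-2}$, which is less than $\epsilon/2$ for large $l_0$. The remaining set $K$ is sparse.

Let $E$ be the union of $K$ and the set of atoms, so that $\mu(\mathbb R\setminus E)<\epsilon$. Theorem 1 and Lemmas 3 and 4 apply to the ensemble with measure $\mu|_E$. For that ensemble, the basin of the "down" state is therefore residual. Choose $X'$ in this basin with $\|X'-X\|_{L^2(\mu|_E)}<\epsilon$. Choose $T$ such that its Lyapunov function at time $T$ is less than $-\mu(E)+\epsilon$.

The measure $\mu|_{\mathbb R\setminus E}$ is atomless, so it admits Rademacher functions $s_k$, with values $\pm1$ and tending weakly to zero. Let $X_k=X'$ on $E$ and $X_k=(0,s_k)$ elsewhere. Then $\|X_k-X\|^2\le\epsilon^2+4\epsilon$, and $X_k\mu\to X'\mu|_E$ narrowly. By (W),
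$$\lim_kV(\phi^TX_k)<-\mu(E)+\epsilon<-M+2\epsilon .$$
Thus $X_k\in\mathcal O_n$ for large $k$. $\square$

## 4. Absolutely continuous case

In the linear theory, a broad continuous line can stabilize an inverted ensemble [12]. We now give a global obstruction that holds for every line shape and every gain.

Let $v$ be a bounded control supported in $[0,T]$. For $\operatorname{Im}\lambda\le0$, let $(p,q)$ solve the Zakharov–Shabat system

$$\dot p=i\lambda p-\tfrac12vq,\qquad\dot q=\tfrac12\bar vp,\qquad(p,q)=(0,1)\ \text{ for }t\ge T,\tag{13}$$

and put $(b,a)=(p,q)|_{t=0}$. For real $\lambda=\omega$, the vector $(2p\bar q,|p|^2-|q|^2)$ solves (1) with control $v$. Hence
$$n_v=(2b\bar a,\ |b|^2-|a|^2)$$
is the profile that $v$ steers to $(0,-1)$. We recall the nonlinear Plancherel inequality (see [8]) with its short proof.

**Lemma 5.** $\displaystyle\int_{\mathbb R}\log\frac2{1-n_v^z}\,d\omega\le\frac\pi2\|v\|_2^2 .$

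**Proof.** The quantity $|p|^2+|q|^2$ is nondecreasing in $t$, so $|q|\le1$. At $\lambda=-i\eta$, (13) gives $\|p\|_2\le\|v\|_2/(2\eta)$, and then $|1-a|\le\|v\|_2^2/(4\eta)$. Since $a$ is bounded and holomorphic in the lower half-plane,
$$\frac1\pi\int\frac{\eta^2}{\omega^2+\eta^2}\log\frac1{|a(\omega)|}\,d\omega\le\eta\log\frac1{|a(-i\eta)|}.$$
Let $\eta\to\infty$, and use $|a|^2=(1-n_v^z)/2$ on $\mathbb R$. $\square$

**Theorem 3.** *If $\mu$ has a nonzero absolutely continuous part, the basin of $X^-$ is nowhere dense in $\boldsymbol S$.*

**Proof.** Let $E$ be the set where the density of that part is positive. Let $X=(\xi,z)$ be in the basin, and put $v_T=u1_{[0,T]}$. Since rotations are isometries, $\|n_{v_T}-X\|=\|X^--\phi^TX\|\to0$. A subsequence of $n_{v_T}$ therefore converges to $X$ Lebesgue-a.e. on $E$. Lemma 5, (3) and Fatou's lemma give
$$\int_E\log\frac2{1-z}\,d\omega\le\pi M .$$
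By Fatou's lemma again, this inequality defines a closed subset of $\boldsymbol S$. It has empty interior, because we can set $z=1$ on a subset of $E$ of positive Lebesgue measure and arbitrarily small $\mu$-measure. $\square$

**Corollary 1.** *Let $\mu$ be a positive multiple of an ergodic invariant probability measure for $\omega\mapsto2\omega\bmod1$ on $[0,1)$. The basin of $X^-$ is residual if and only if $\mu$ is not a multiple of Lebesgue measure.*

**Proof.** An ergodic measure is either finitely supported or atomless, so (A) holds. By the Shannon–McMillan–Breiman theorem, it is carried by a set of dimension $h/\log2$, where $h$ is its entropy. Lebesgue measure is the only invariant probability measure with $h=\log2$. Apply Theorems 2 and 3. $\square$

## 5. A singular case without relaxation

We build a singular measure in the manner of a Riesz product. Each new oscillating factor makes the ensemble emit an echo. We choose the factors so that these echoes carry arbitrarily little energy.

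### 5.1. Prescribing the control

A function of $\omega$ has *spectrum in* $\Sigma$ if it is a superposition of the functions $e^{-i\omega\tau}$, $\tau\in\Sigma$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the functions with spectrum in $[0,\infty)$. These form the Hardy space of the lower half-plane [10], and
$$\int\frac{f(\omega)}{\omega-\lambda}\,d\omega=-2\pi i\,(\Pi f)(\lambda),\qquad\operatorname{Im}\lambda<0 .$$
The Neumann series for (13) gives the standard representation [11]

$$p=\int_0^Tk_1(t,\tau)e^{-i\lambda\tau}d\tau,\qquad q=1+\int_0^Tk_2(t,\tau)e^{-i\lambda\tau}d\tau,\tag{14}$$

with bounded kernels.

Call $v\in C_c^\infty(0,\infty)$ *regular* if $a$ has no zero in $\operatorname{Im}\lambda\le0$. For such $v$ put
$$r=r_v=b/a,\qquad r'=\partial_s r_{sv}\big|_{s=1}.$$
The prime thus denotes differentiation in the real amplitude $s$. Both $r$ and $r'$ are Schwartz functions with spectrum in $[0,\infty)$. Delaying $v$ by $N$ multiplies them by $e^{-iN\omega}$.

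**Lemma 6.** *Let $v$ be regular, and let $f:\mathbb R\to\mathbb R^3$ be a Schwartz function with*
$$\Pi f^++2r\,\Pi f^z-r^2\,\Pi f^-=r'/\pi .\tag{15}$$
*Then the closed-loop control generated by $\mathbf m=f\,d\omega$ is $v$.*

**Proof.** Apply $v$ in open loop, and let $y$ be the output. We must show that $y=v$. From (4) and (13),
$$\frac d{dt}\Big[e^{-i\lambda t}(q^2L^++2pqL^z-p^2L^-)\Big]=ie^{-i\lambda t}(yq^2+\bar yp^2),$$
$$\frac d{dt}\Big[e^{-i\lambda t}(q\,\partial_sp-p\,\partial_sq)\Big]=-\tfrac12e^{-i\lambda t}(vq^2+\bar vp^2).$$
Condition (15) says that $L^++2rL^z-r^2L^-=-2ir'$ at $t=0$. Integrating the two identities over $(0,\infty)$, we find that $d=y-v$ satisfies
$$\int_0^\infty e^{-i\lambda t}(d\,q^2+\bar d\,p^2)\,dt=0,\qquad\operatorname{Im}\lambda<0 .$$
By (14) and uniqueness of the Laplace transform,
$$d(t)+\int_0^t\big(k_3(t,\tau)d(\tau)+k_4(t,\tau)\bar d(\tau)\big)\,d\tau=0$$
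with bounded kernels. Gronwall's lemma gives $d=0$. $\square$

To first order in $v$, both $r$ and $r'$ equal $\hat v/2$. The next lemma shows that $r'$ can nevertheless be of order one while $v$ and $r$ are small.

**Lemma 7.** *There is $c_0\in(0,\frac12)$ with the following property. For every continuous $g\ge0$ of compact support, there are regular controls $v_n$ and measurable functions $W_n$ such that $|W_n|\le1$, $|W_n(\omega)|\ge c_0$ whenever $\operatorname{dist}(n\omega,\mathbb Z)\le c_0$, and*
$$\|v_n\|_2+\|r_{v_n}\|_2+\|r_{v_n}\|_\infty+\|r'_{v_n}-gW_n\|_1\longrightarrow0 .$$

**Proof.** By dilating a positive bump, choose a real $\varphi\in C_c^\infty(0,\infty)$ with $\|\varphi\|_2=1$ and

$$|\hat\varphi(0)|>\sum_{j\ne0}|\hat\varphi(j)| .\tag{16}$$

Write $\langle y\rangle=(1+y^2)^{1/2}$. For the control $\kappa\varphi$, with $|\kappa|\le1$, and a real frequency $y$, we have

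$$b=\frac\kappa2\hat\varphi(y)+O(|\kappa|^3\langle y\rangle^{-3}),\qquad a=1+\frac{i\kappa^2}4\frac y{1+y^2}+O(|\kappa|^2\langle y\rangle^{-2}).\tag{17}$$

Indeed, repeated integration by parts in (13) expands $p$ in powers of $1/y$. The leading term is $\kappa\varphi q/(2iy)$, and every term vanishes at $t=0$. These estimates are uniform for complex $|\kappa|\le1$ if both $v$ and $\bar v$ are replaced by $\kappa\varphi$. Then $b$ is odd and $a$ is even in $\kappa$, and both are entire. Schwarz's lemma gives the stated powers of $\kappa$. Cauchy's estimates allow us to apply $\kappa\partial_\kappa$ to (17) for $|\kappa|\le1/2$.

Set
$$\Gamma=\sup_y\sum_j|\hat\varphi(y-j)|,\qquad h=(2g/\Gamma)^{1/3},\qquad\varepsilon=(\log n)^{-1/3},$$
and choose $\ell$ with $\operatorname{supp}h\subset(-\ell,\ell)$. Define
$$v_n(t)=\sum_{|j|\le n\ell}\frac{\varepsilon\,h(j/n)}n\,\varphi\Big(\frac{t-t_j}n\Big)e^{ij(t-t_j)/n}.$$
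The times $t_j\ge0$ are chosen so that the pulses have disjoint supports and occur in order of increasing $j$. Then $\|v_n\|_2=O(\varepsilon)$.

Put $y_j=n\omega-j$. The coefficients $a_j$ and $e^{i\omega t_j}b_j$ of the $j$th pulse of $sv_n$ are given by (17), with $y=y_j$ and $\kappa=s\varepsilon h(j/n)$. In the variables $(e^{-i\omega t}p,q)$, transfer matrices multiply:
$$\begin{pmatrix}\bar a&b\\-\bar b&a\end{pmatrix}=\prod_{j\text{ increasing}}\begin{pmatrix}\bar a_j&b_j\\-\bar b_j&a_j\end{pmatrix}.$$
Write the $j$th factor as $\mathsf D_j+\mathsf B_j$, where $\mathsf D_j=\operatorname{diag}(e^{-i\theta_j},e^{i\theta_j})$ and $\theta_j=\arg a_j$.

We use the submultiplicative norm $|F|_*=|F|+\varepsilon|\partial_sF|$, evaluated at $s=1$. The functions $\beta_n(\omega)=\sum_{|j|\le n\ell}\langle y_j\rangle^{-2}$ are bounded in $L^1\cap L^\infty$. By (17),
$$\sum_j|\mathsf B_j|_*\le C\varepsilon\beta_n,\qquad\varepsilon\sum_j|\partial_s\theta_j|\le C\varepsilon^3\log n=C .$$
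In particular, every product of consecutive $\mathsf D_j$ has bounded norm $|\cdot|_*$. Expanding in the $\mathsf B_j$ and dividing $b$ by $a$, we obtain
$$\Big|r-\sum_jb_je^{-i\vartheta_j}\Big|_*\le C\varepsilon^2\beta_n,\qquad\vartheta_j=\theta_j+2\sum_{l<j}\theta_l .$$
Consequently,

$$|r|\le C\varepsilon\beta_n,\qquad r'=-i\sum_jb_j\,(\partial_s\vartheta_j)\,e^{-i\vartheta_j}+O(\varepsilon\beta_n).\tag{18}$$

For large $n$, the same expansion gives $|a|\ge1/2$ on $\mathbb R$ for all $s\in[0,1]$. By (14), $a\to1$ at infinity in the closed lower half-plane, uniformly in $s$. Since $a\equiv1$ for $s=0$, the argument principle shows that $v_n$ is regular.

Uniformly in $\omega$,
$$\sum_{l<n\omega}h(l/n)^2\frac{y_l}{1+y_l^2}=h(\omega)^2\log n+o(\log n).$$
To see this, fix a small $\delta>0$. Use uniform continuity of $h$ on the terms with $y_l\le\delta n$, and note that the other terms sum to $O(1/\delta)$. Changing the range of summation to $l<j$ costs $O(\log(2+|y_j|))$. Hence (17) gives
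$$\varepsilon\,\partial_s\vartheta_j=h(\omega)^2+o(1)+O\big(\varepsilon^3\log(2+|y_j|)\big).$$
Also, $|h(j/n)-h(\omega)|/\langle y_j\rangle\to0$ uniformly. Substituting in (18), we get
$$r'=gW_n+o(1)\beta_n,\qquad W_n=-\frac i\Gamma\sum_j\hat\varphi(y_j)e^{-i(\omega t_j+\vartheta_j)} .$$
On the support of $g$, the bounds on $W_n$ follow from the definition of $\Gamma$ and from (16), by continuity. Elsewhere we redefine $W_n=1$. $\square$

### 5.2. Construction of the measure

Call a Schwartz function $F:\mathbb R\to\mathbb R^3$ *quiet* if the closed-loop control $u_F$ generated by $F\,d\omega$ vanishes for all large times. The longitudinal density is then eventually constant in time, and we denote it by $Z_F$. Set
$$\|F\|_\flat=\sup_x\Big|\int_{-\infty}^xF\,d\omega\Big|,\qquad\mathcal H(F)=\int\frac{|F|^{1/2}}{\langle\omega\rangle}\,d\omega .$$
Decreasing $\mathcal H$ while keeping the mass nearly fixed concentrates the density.

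**Lemma 8.** *There is $c>0$ such that, for every quiet $F\ne0$ and every $\epsilon>0$, some quiet $\tilde F$ satisfies*
$$\mathcal H(\tilde F)\le(1-c)\mathcal H(F),\qquad\|Z_{\tilde F}\|_1\le\|Z_F\|_1+\epsilon,$$
$$\|\tilde F-F\|_\flat+\big\||\tilde F|-|F|\big\|_\flat+\|u_{\tilde F}-u_F\|_2\le\epsilon .$$

**Proof.** Choose $T$ with $u_F=0$ on $[T,\infty)$. Put $R=R_{u_F}(T,\cdot)$ and $f=RF$. All derivatives of $R$ in $\omega$ are bounded, so $f$ is Schwartz. We have $f^z=Z_F$. Also $\Pi f^+=0$, because the output vanishes after time $T$.

Let $0\le\chi\le1$ be a continuous cutoff of compact support, equal to one on an interval that carries half of the integral $\mathcal H(F)$. Apply Lemma 7 to $g=\frac\pi4\chi|f^+|$, and put
$$w_n=\tfrac14\chi W_n\,|f^+|/f^+,$$
where the quotient is $1$ at zeros of $f^+$. Then $gW_n/\pi=w_nf^+$. The lower bound on $W_n$ gives
$$\liminf_n\int|w_n|^2\frac{|F|^{1/2}}{\langle\omega\rangle}\,d\omega\ge\frac{c_0^3}{16}\mathcal H(F).$$
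Put $c_1=c_0^3/32$, and fix $\delta\in(0,1)$. Taking $n$ large and smoothing $w_n$, we obtain a regular $v$ and $w\in C_c^\infty(\mathbb R)$ with $|w|\le1/4$ and

$$\|v\|_2+\|r\|_2+\|r\|_\infty+\|r'/\pi-wf^+\|_1<\delta,\qquad\int|w|^2\frac{|F|^{1/2}}{\langle\omega\rangle}\,d\omega\ge c_1\mathcal H(F).\tag{19}$$

Let $\gamma=2\operatorname{Re}(e^{-iN\omega}w)$, with $N$ large. We construct a state close to $(1+\gamma)f$ that emits exactly $v$, delayed by $N$.

In Cartesian coordinates, choose a Schwartz function $\psi:\mathbb R\to\mathbb C^3$ with compact spectrum, within $\delta$ of $wf$ in both $L^1$ and $L^2$. Put
$$f_\circ=f+2\operatorname{Re}(e^{-iN\omega}\psi).$$
For large $N$, the function $\Pi f_\circ^+=e^{-iN\omega}(\psi_1+i\psi_2)$ is within $2\delta$ of $e^{-iN\omega}wf^+$ in $L^1$. With $r_N=e^{-iN\omega}r$ and $r_N'=e^{-iN\omega}r'$, define
$$k=r_N'/\pi-2r_N\Pi f_\circ^z+r_N^2\Pi f_\circ^-,\qquad\tilde f=\big((1-\Pi)f_\circ^++k,\ f_\circ^z\big).$$
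The function $k$ is Schwartz, with spectrum in $[N,\infty)$. Hence $\tilde f$ is Schwartz, $\Pi\tilde f^+=k$, and $\Pi\tilde f^-=\Pi f_\circ^-$. So $\tilde f$ satisfies (15) for the delayed control. By (19) and the Cauchy–Schwarz inequality,

$$\|\tilde f-(1+\gamma)f\|_1\le C_F\,\delta,\tag{20}$$

where $C_F$ depends only on $F$.

Put $\tilde F=R^{-1}\tilde f$. For large $N$, the difference $\tilde f-f$ has spectrum in $\{|\tau|\ge T+1\}$. For $0\le t\le T$, the matrix $R_{u_F}(t)R^{-1}$ is bounded on $\mathbb R$ and entire of exponential type at most $T$ in $\omega$. Its spectrum therefore lies in $[-T,T]$, and
$$\int R_{u_F}(t)(\tilde F-F)\,d\omega=0 .$$
Thus $u_{\tilde F}=u_F$ on $[0,T]$, and the new state at time $T$ is $\tilde f$. By Lemma 6,
$$u_{\tilde F}=u_F+v(\cdot-T-N).$$
So $\tilde F$ is quiet, and $\|u_{\tilde F}-u_F\|_2<\delta$.

The profile that the delayed pulse steers to $(0,-1)$ is at distance $2|b|\le2|r|$ from $(0,-1)$. Hence $|Z_{\tilde F}-\tilde f^z|\le2|r||\tilde f|$. Together with (20), this gives
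$$\|\tilde F-(1+\gamma)F\|_1+\|Z_{\tilde F}-(1+\gamma)Z_F\|_1\le C_F\,\delta .$$

Now let $N\to\infty$. For every $\Theta\in L^1$, the Riemann–Lebesgue lemma gives $\|\gamma\Theta\|_\flat\to0$ and $\int\gamma^2\Theta\to2\int|w|^2\Theta$. Since $1+\gamma>0$, all the estimates involving $\epsilon$ follow if $\delta$ is small and $N$ is large.

Finally, $\sqrt{1+\gamma}\le1+\gamma/2-\gamma^2/16$ for $|\gamma|\le1/2$. By (19),
$$\limsup_{N\to\infty}\mathcal H(\tilde F)\le(1-c_1/8)\mathcal H(F)+C_F\sqrt\delta .$$
So we may take $c=c_1/16$. $\square$

**Theorem 4.** *For every $\epsilon\in(0,1)$ there are a finite, atomless, singular measure $\mu\neq 0$ on $\mathbb R$ and a trajectory of (1)–(2) with*
$$\int|z_\infty|\,d\mu<\epsilon\,\mu(\mathbb R).$$
*In particular, this trajectory has no limit point in $\boldsymbol S$ as $t\to\infty$.*

**Proof.** Let $F_0=(f,0)$, where $f$ is Schwartz, has spectrum in $[-2,-1]$, and satisfies $\|f\|_1=1$. Then $u_{F_0}=0$ and $Z_{F_0}=0$. Obtain $F_{k+1}$ from $F_k$ by Lemma 8, with tolerances $\epsilon_k$ such that $\sum\epsilon_k<\epsilon/2$.

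The primitives of $F_k$ and of $|F_k|$ converge uniformly. Hence $|F_k|\,d\omega$ converges narrowly to an atomless measure $\nu$, and $F_k\,d\omega$ converges narrowly to a vector measure $\mathbf m$ with $|\mathbf m|\le\nu$. Put $\mu=|\mathbf m|$ and $X(0)=d\mathbf m/d\mu$. If $\sum\epsilon_k$ is small enough, then $\mu(\mathbb R)>1/2$. This follows by testing $\mathbf m$ against a $C_c^1$ approximation of $F_0/|F_0|$.

We choose the tolerances inductively so that $\nu$ is singular. We have
$$\int\min(|F_k|,\langle\omega\rangle^{-2})\,d\omega\le\mathcal H(F_k)\le(1-c)^k\mathcal H(F_0).$$
So, once $F_k$ is known, there is a finite union of intervals $O_k$ with
$$\int_{O_k}\langle\omega\rangle^{-2}d\omega+\int_{\mathbb R\setminus O_k}|F_k|\,d\omega\le\mathcal H(F_k)+2^{-k}.$$
We require all $\epsilon_j$ with $j\ge k$ to be so small that
$$\nu(\mathbb R\setminus O_k)\le\int_{\mathbb R\setminus O_k}|F_k|\,d\omega+2^{-k}.$$
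This places only finitely many restrictions on each $\epsilon_j$. Then $\int_{O_k}\langle\omega\rangle^{-2}d\omega+\nu(\mathbb R\setminus O_k)\to0$. Thus $\nu$ is singular, and so is $\mu$.

The controls $u_{F_k}$ form a Cauchy sequence in $L^2(0,\infty)$. By (W), their limit is the control generated by $\mathbf m$. In particular, their tails in $L^2$ are uniformly small. By (5) and (W), the Cauchy transforms of $Z_{F_k}d\omega$ converge to that of $z_\infty\mu$. These measures have bounded total variations, so they converge against $C_0(\mathbb R)$. Therefore
$$\int|z_\infty|\,d\mu\le\liminf_k\|Z_{F_k}\|_1\le\sum_k\epsilon_k<\epsilon\,\mu(\mathbb R).$$
A limit point in $\boldsymbol S$ would coincide with the weak limit $(0,z_\infty)$, which is not in $\boldsymbol S$. $\square$

## 6. Conclusions

The feedback of [5] stabilizes generic states of every atomless ensemble with a thin frequency distribution, at every positive gain. It needs no truncation, no impulses, and no regularity of the initial profile. The convergence is in $L^2(\mu)$, so it concerns the frequencies that carry the ensemble. Any absolutely continuous component makes the basin nowhere dense.

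Theorems 1 and 4 show that dimension one is the threshold for the relaxation of all trajectories. Relaxation always occurs on sets of smaller dimension. It can fail for a singular measure, although the linearization at $X^-$ is then strongly stable.

Three questions remain open here: whether hypothesis (A) can be removed from Theorem 2, whether generic stabilization holds for singular measures that are not thin, and whether the measure in Theorem 4 can be chosen with compact support.
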